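\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sg}{\varsigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}

\title{An $h$-Principle for Noise-Free Games-in-Games:\\ Markov Equilibria Beyond the Hamilton-Jacobi-Isaacs Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a games-in-games architecture, a controller steers a continuous state while two outer players contest the rates at which the regime switches. Equilibria are sought through a hierarchy of Hamilton-Jacobi-Isaacs (HJI) equations. We study the finite-horizon, entropy-regularized game with no state noise and a single fully actuated controller, whose Markov strategies are Borel flows. In state dimension $n\ge2$ we prove an $h$-principle. If a smooth pair solves the inner equation and satisfies certain strict inequalities in place of the outer equation, then it is the value of an exact Markov-perfect equilibrium; the inner value is attained everywhere and the outer value almost everywhere. Under an explicit nondegeneracy condition, this gives infinite-dimensional families of equilibria for all smooth data locally near the terminal time, and near smooth solutions of the hierarchy on any horizon. Near the terminal time, the outer equation is replaced by one boundary condition and a two-sided bound on one Taylor coefficient. The bound is sharp when only one regime is non-absorbing. In dimension one, every smooth equilibrium value solves the hierarchy.
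\end{abstract}

\section{Introduction}

Many engineered and economic systems move continuously between random changes of operating regime \cite{Davis}. In security and market applications, the frequency of those changes is itself contested. Pan and Zhu \cite{PZ} model this by a \emph{games-in-games} architecture. An inner layer controls the state, and an outer zero-sum game sets the switching rates. They describe the inner value $V$ and the outer value $U$ by a hierarchy of Hamilton-Jacobi-Isaacs (HJI) equations. Their general verification and uniqueness result is conditional: it presupposes a solution with continuous closed-loop coefficients.

Two questions remain. Do equilibria exist, and does the hierarchy find all of them? The layers have different objectives, so the whole game is nonzero-sum. For drift-controlled games with nondegenerate noise, uniqueness in the pointwise game gives uniqueness of the value \cite{QZ}. Without noise, the corresponding first-order systems are often ill-posed \cite{BS2}. Exact feedback equilibria are then known mainly for linear-quadratic, analytic or one-dimensional problems \cite{BO,PC,BS1,CP}. More general constructions use memory or public randomization \cite{THL,Av}.

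We show that, without noise and in two or more dimensions, equilibria exist in abundance under a nondegeneracy condition, and that they need not satisfy the outer equation even when their values are smooth. The mechanism comes from the two-layer structure. The outer players react to the payoff they anticipate, and their reaction changes the controller's running cost. A detour can therefore pay for itself through the switching rates that it induces. We give each initial state its own detour. We then pack all the detours into a set so thin that no deviation can obtain the favorable rates without also paying for the detour.

There are three contributions.
\begin{enumerate}
\item \emph{An $h$-principle.} For $n\ge2$, every subsolution in the sense of Definition~\ref{def:sub} is realized by an exact Markov-perfect equilibrium (Theorem~\ref{thm:h}). The number of regimes is arbitrary and regimes may recur. No memory or correlation device is used. At every state, the outer players best-respond to their true continuation values.

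\item \emph{Existence and multiplicity.} For $n\ge2$ and smooth data that are nondegenerate at a terminal point, an infinite-dimensional family of equilibria exists near that point. No analyticity is needed. The second time derivative of the outer value ranges over an explicit interval, and all higher time derivatives are free. With one non-absorbing regime, the interval is sharp up to its endpoints (Theorem~\ref{thm:terminal}). On any horizon, such families also exist near nondegenerate smooth solutions of the hierarchy (Theorem~\ref{thm:long}).

\item \emph{The dimension threshold.} For $n=1$, a smooth pair that is realized by an equilibrium solves the hierarchy (Theorem~\ref{thm:rigid}).
\end{enumerate}

All results concern the case of \cite{PZ} with no diffusion, no state jumps and no inner disturbance, in which the controller chooses the velocity directly. The strategies we construct are discontinuous. We do not prove existence for arbitrary data on arbitrary horizons.

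Section~\ref{sec:problem} defines the game. Section~\ref{sec:h} proves the $h$-principle. Section~\ref{sec:case} derives existence, multiplicity and rigidity, and compares them with earlier work. Section~\ref{sec:app} gives an example, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:problem}

The regimes are $\mathcal I=\{1,\dots,N\}$ and the state lies in $\R^n$. The controller chooses the velocity in a compact convex set $\A\subset\R^n$ with nonempty interior. A curve is \emph{admissible} if it is Lipschitz with derivative in $\A$ almost everywhere. Fix $\Lambda>\max_{a\in\A}|a|$.

The game is played on an \emph{arena}: a relatively open set $\Omega\subset[t_0,T]\times\R^n$ that contains, with each $(t,x)$, all $(s,y)$ with $t\le s\le T$ and $|y-x|\le\Lambda(s-t)$. No control can leave an arena. Examples are the whole strip and the \emph{cones at $x_0$},
\[
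\{(t,x):\ t_0\le t\le T,\ |x-x_0|<r+\Lambda(t-t_0)\}.
\]
A cone is \emph{small} if $r$ and $T-t_0$ are small.

The outer players are a minimizing stabilizer and a maximizing attacker. They choose mixed actions $f$ and $g$ on finite sets. As in \cite[Section 4]{PZ}, the rates are bilinear and the outer payoff contains an entropy term:
\[
\mu_{ij}(f,g)=\bar\mu_{ij}+f^\top M_{ij}g\ge0,\qquad
\mathcal E(f,g)=\tau_D\sum_p f_p\log f_p-\tau_A\sum_q g_q\log g_q .
\]
Regime $i$ is \emph{absorbing} if $\mu_{ij}\equiv0$ for all $j\ne i$, and \emph{active} otherwise.

\begin{assumption}[Standing assumptions]
The inner running costs $c_i(t,x,a)$, the outer running costs $\varphi_i(t,x,v)$ and the terminal costs $V^T_i(x)$, $U^T_i(x)$ are $C^\infty$, and $D^2_ac_i\succ0$. The temperatures $\tau_D,\tau_A$ are positive. At least one regime is active.
\end{assumption}

For $u\in\R^N$, the \emph{local game} in regime $i$ has payoff
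\[
\Gamma_i(u;f,g)=\sum_{j\ne i}\mu_{ij}(f,g)(u_j-u_i)+\mathcal E(f,g).
\]
It has a unique saddle point, which is smooth in $u$ \cite[Section 4.1]{PZ}. Let $\mu^*_{ij}(u)$ be the rates at this saddle point. Let $\val_i(u)$ be the value, which is smooth and globally Lipschitz. Put
\begin{gather*}
H_i(t,x,p)=\min_{a\in\A}\{a\cdot p+c_i(t,x,a)\},\\
F_i(v,u)=\sum_{j\ne i}\mu^*_{ij}(u)(v_j-v_i),\qquad
G_i(t,x,v,u)=\varphi_i(t,x,v_i)+\val_i(u).
\end{gather*}
For smooth $V$, let $b_i(t,x)$ be the minimizer in $H_i(t,x,\nabla V_i)$. It is locally Lipschitz, and it is smooth where it is interior to $\A$. The HJI hierarchy is
\begin{align}
\partial_tV_i+H_i(t,x,\nabla V_i)+F_i(V,U)&=0,& V_i(T,\cdot)&=V_i^T,\label{eq:inner}\\
R_i:=\partial_tU_i+b_i\cdot\nabla U_i+G_i(t,x,V,U)&=0,& U_i(T,\cdot)&=U_i^T.\label{eq:outer}
\end{align}
We write $R_i$ for the \emph{outer residual} of whichever smooth pair is under discussion.

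\begin{definition}[Markov-perfect equilibrium]\label{def:mpe}
A \emph{Markov profile} consists of Borel maps $f_i,g_i$ on $\Omega$ and a Borel family of admissible paths $s\mapsto X_i(s;t,x)$, $t\le s\le T$, such that
\[
X_i(t;t,x)=x,\qquad X_i(s';t,x)=X_i\bigl(s';s,X_i(s;t,x)\bigr)\quad(t\le s\le s').
\]
In regime $i$ the state follows $X_i$, and the regime switches to $j$ at rate $\mu_{ij}(f_i,g_i)$. If $(Y_s,I_s)$ is the resulting process from $(t,x,i)$, the values are
\begin{align*}
V_i(t,x)&=\mathbb E\Bigl[\int_t^Tc_{I_s}(s,Y_s,\dot Y_s)\,ds+V^T_{I_T}(Y_T)\Bigr],\\
U_i(t,x)&=\mathbb E\Bigl[\int_t^T\bigl(\varphi_{I_s}(s,Y_s,V_{I_s}(s,Y_s))+\mathcal E(f_{I_s},g_{I_s})(s,Y_s)\bigr)\,ds+U^T_{I_T}(Y_T)\Bigr].
\end{align*}
The profile is an \emph{equilibrium} if the following hold at every $(t,x,i)$:
\begin{enumerate}
\item[(E1)] no admissible control adapted to the regime history costs less than $V_i(t,x)$ against $(f,g)$;
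\item[(E2)] $(f_i,g_i)(t,x)$ is the saddle point of $\Gamma_i(U(t,x);\cdot,\cdot)$.
\end{enumerate}
A smooth pair $(V,\Ub)$ with terminal values $(V^T,U^T)$ is \emph{realized} if some equilibrium has inner value $V$ everywhere and outer value $\Ub$ almost everywhere.
\end{definition}

\begin{remark}[Scope of the equilibrium concept]
The controller's strategy specifies a path until the next switch, as is usual for piecewise deterministic processes \cite{Davis}. By the flow property, replanning at any time reproduces the same path. We do not require that path to be the only solution of a feedback differential equation, and in our construction it is not. When an outer player deviates, the controller's strategy and the field $V$ inside $\varphi$ are held fixed. This is the reading that produces \eqref{eq:outer} and the logit equations of \cite{PZ}. Condition (E2) is imposed at every state, so it excludes empty threats at states where the process spends no time.
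\end{remark}

For smooth $V$, $u\in\R^N$ and $a\in\A$, define the \emph{surplus} and the \emph{velocity loss} by
\begin{align*}
\pi_i(t,x,u,a)&=-\bigl[\partial_tV_i+a\cdot\nabla V_i+c_i(t,x,a)+F_i(V,u)\bigr],\\
\ell_i(t,x,a)&=a\cdot\nabla V_i+c_i(t,x,a)-H_i(t,x,\nabla V_i).
\end{align*}
We often omit the arguments $(t,x)$. On compact sets, $\ell_i(a)\ge C^{-1}|a-b_i|^2$. Where $b_i$ is interior, also $\ell_i(a)\le C|a-b_i|^2$.

\begin{lemma}[Pathwise verification]\label{lem:verify}
Let $V$ be smooth, and let $U$ be Borel and locally bounded, with terminal values $V^T,U^T$. Let $X$ be a family of paths as in Definition~\ref{def:mpe}, and define $(f,g)$ from $U$ by \textup{(E2)}. This profile is an equilibrium with values $(V,U)$ if and only if, for each $i$:
\begin{enumerate}
\item[(a)] along each path of $X_i$, the function $U_i$ is absolutely continuous with derivative $-G_i(\cdot,V,U)$;
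\item[(b)] along each path of $X_i$, $\pi_i(U,\dot X_i)=0$ at almost every time;
\item[(c)] along each admissible curve $\eta$, $\pi_i(U,\dot\eta)\le0$ at almost every time.
\end{enumerate}
In that case neither outer player gains by any adapted deviation.
\end{lemma}

\begin{proof}
The rates are bounded and the state stays in a compact set. By Dynkin's formula, any adapted control has expected cost
\[
V_i(t,x)-\mathbb E\int_t^T\pi_{I_s}(U,\dot Y_s)\,ds .
\]
So (b) and (c) identify the inner value and give (E1). Now let the controller follow $X$. By (a), $U_{I_s}(s,Y_s)$ is absolutely continuous between switches. The same formula shows that adapted outer actions $(f_s,g_s)$ have payoff
\[
U_i(t,x)+\mathbb E\int_t^T\bigl[\Gamma_{I_s}(U;f_s,g_s)-\val_{I_s}(U)\bigr]ds .
\]
This identifies the outer value and proves the last assertion.

Conversely, consider an equilibrium. Let the controller follow $\eta$ until time $s$ or the first switch, and revert to $X$ afterwards. With $q(r)=\exp(-\int_t^r\sum_{j\ne i}\mu^*_{ij}(U))$ evaluated along $\eta$, condition (E1) gives
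\[
V_i(t,\eta(t))\le\int_t^sq\Bigl[c_i+\sum_{j\ne i}\mu^*_{ij}(U)V_j\Bigr]dr+q(s)V_i(s,\eta(s)).
\]
Equality holds on paths of $X_i$, by the flow property. Differentiating at Lebesgue points gives (c) and (b). The corresponding identity for $U_i$ gives (a).
\end{proof}

In particular, every smooth solution of \eqref{eq:inner}--\eqref{eq:outer} is realized by the flows of the fields $b_i$.

\section{Cross-Layer $h$-Principle}\label{sec:h}

\subsection{Subsolutions of the Hierarchy}

Let $\Theta:\R^n\to(-\infty,T]$ be smooth with $\Lambda|\nabla\Theta|\le\frac12$. Put
\[
\zeta(t,x)=\Theta(x)-t,\qquad D=\Omega\cap\{\zeta>0\}.
\]
The outer equation will be relaxed on $D$, which we assume is nonempty. The main case is $\Theta\equiv T$. Along admissible curves $-\frac32\le\dot\zeta\le-\frac12$, so a curve that leaves $D$ never returns.

Fix a smooth pair $(V,\Ub)$ and a sign $\sg_i\in\{\pm1\}$ for each active regime. Let $\Ub^{i,d}$ be the vector $\Ub$ with its $i$th entry replaced by $\Ub_i-\sg_id$. We call $d$ the \emph{deficit}. Along a curve $\gamma$, the anticipated outer payoff $u=\Ub_i-\sg_id$ should obey Lemma~\ref{lem:verify}(a):
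\begin{equation}\label{eq:label}
\dot u=-G_i(s,\gamma,V,\Ub^{i,d}).
\end{equation}
Equivalently,
\begin{equation}\label{eq:deficit}
\dot d=B_i(d,\dot\gamma),\qquad
B_i(d,a):=\sg_i\bigl[\partial_t\Ub_i+a\cdot\nabla\Ub_i+G_i(\cdot,V,\Ub^{i,d})\bigr].
\end{equation}
Note that $B_i(0,b_i)=\sg_iR_i$. As an equation for $u$, \eqref{eq:label} does not contain $\dot\gamma$. Hence \emph{the deficit depends continuously on the curve in the uniform norm}.

\begin{definition}[Subsolution]\label{def:sub}
A smooth pair $(V,\Ub)$ on $\Omega$ with terminal values $(V^T,U^T)$ is a \emph{subsolution} if:
\begin{enumerate}
\item[(S1)] It solves \eqref{eq:inner}. Moreover, $R_i=0$ on $\Omega\setminus D$ for active $i$, and $R_i=0$ on $\Omega$ for absorbing $i$.
\end{enumerate}
In addition, for each active $i$ there are a sign $\sg_i$, a continuous field $\hat a_i:D\to\A$, and a positive function $m_i\in C^1(D)$ that tends to $0$ as $\zeta\to0$, locally uniformly in $\Omega$. They satisfy the following on $D$.
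\begin{enumerate}
\item[(S2)] $\sg_iR_i>0$, and $\sg_i\,\partial_{u_i}F_i(V,\Ub^{i,d})>0$ for $0\le d\le m_i$.
\item[(S3)] If $0\le d\le m_i$, $a\in\A$ and $\pi_i(\Ub^{i,d},a)\ge0$, then $a$ is interior to $\A$ and $\pi_j(\Ub^{i,d},a)\le0$ for all $j\ne i$.
\item[(S4)] For $d=m_i$, we have $\pi_i(\Ub^{i,d},\hat a_i)>0$ and $B_i(d,\hat a_i)<\partial_tm_i+\hat a_i\cdot\nabla m_i$.
\end{enumerate}
\end{definition}

By (S1),
\begin{equation}\label{eq:surplus}
\pi_i(\Ub^{i,d},a)=F_i(V,\Ub)-F_i(V,\Ub^{i,d})-\ell_i(a).
\end{equation}
Condition (S2) says that a deficit builds up along $b_i$ and lowers the controller's effective cost. Condition (S3) says that the detours this saving can finance are feasible and do not attract the controller in other regimes. Condition (S4) says that they can keep the deficit below $m_i$, and so return it to zero. Lemma~\ref{lem:criterion} will derive these conditions from bounds on $R_i$.

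\begin{theorem}[$h$-principle]\label{thm:h}
Let $n\ge2$ and let $(V,\Ub)$ be a subsolution. Then there is an equilibrium whose inner value is $V$, and whose outer value equals $\Ub$ outside a Borel set $\cN\subset D$. Every time section of $\cN$ has Hausdorff dimension zero. In particular, $(V,\Ub)$ is realized.
\end{theorem}

The rest of this section proves the theorem.

\subsection{Inner-Layer Routes}

Fix an active regime $i$. A \emph{route} from $z=(t,x)\in D$ is an admissible curve $\gamma:[t,e]\to\R^n$, $e>t$, with finitely many affine edges and the following properties. It starts at $x$, and its first edge has velocity $b_i(z)$. If $d$ solves \eqref{eq:deficit} with $d(t)=0$, then
\begin{equation}\label{eq:route}
(s,\gamma(s))\in D,\qquad 0<d<m_i,\qquad \pi_i(\Ub^{i,d},\dot\gamma)>0\qquad\text{for } t<s\le e.
\end{equation}
At a vertex the last inequality is required for both one-sided velocities. By (S3), all velocities of a route are interior to $\A$. So is $b_i$, as one sees by taking $d=0$.

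\begin{lemma}[Departure]\label{lem:depart}
For each compact $K\subset D$ there is $h>0$ such that, for every $z=(t,x)\in K$, the ray $s\mapsto x+(s-t)b_i(z)$ is a route on $[t,t+h]$.
\end{lemma}

\begin{proof}
The deficit starts with derivative $\sg_iR_i(z)>0$. Uniformly on $K$ and for small $s-t$, we therefore have $C^{-1}(s-t)\le d\le C(s-t)<m_i$. By (S2), the difference of the two $F_i$ terms in \eqref{eq:surplus} is at least a positive multiple of $s-t$. The loss $\ell_i$ is $O((s-t)^2)$, because $b_i$ is interior and Lipschitz.
\end{proof}

Next we gather routes from nearby states onto a common curve. A \emph{cell} $Q$ consists of an active regime $i$, a nonempty compact set $K_Q\subset D$, times $\alpha'<\alpha<\beta$ later than all times in $K_Q$, and a polygonal curve $\gamma_Q$ on $[\alpha,\beta]$, called the \emph{trunk}. For $z\in K_Q$, let $\gamma_{Q,z}$ follow the ray from $z$ until time $\alpha'$, then move straight to $(\alpha,\gamma_Q(\alpha))$, and then follow the trunk. We require every $\gamma_{Q,z}$ to be a route.

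The cell is \emph{$\eps$-fine} if
\begin{itemize}
\item $\operatorname{diam}K_Q<\eps$, and $\alpha-t<\eps$ for all $(t,x)\in K_Q$;
\item $\zeta(\beta,\gamma_Q(\beta))<\eps$;
\item the surplus of every $\gamma_{Q,z}$ is less than $\eps$ on the closed edges of the trunk.
\end{itemize}
An $\eps$-fine cell remains one after a sufficiently small translation of its trunk. Indeed, the initial rays do not change, and the remaining conditions are strict inequalities on compact sets.

\begin{lemma}[Refinement]\label{lem:refine}
Let $\gamma$ be a route from $z_0=(t,x)$ on $[t,e]$. Let $\alpha_*\in(t,e]$ and $\eps>0$. There is an $\eps$-fine cell $Q$ in the same regime such that $K_Q$ is a relative neighborhood of $z_0$, $[\alpha,\beta]\supset[\alpha_*,e]$, and $|\gamma_Q-\gamma|<\eps$ on $[\alpha_*,e]$.
\end{lemma}

\begin{proof}
\emph{Step 1: prolong the route until $\zeta<\eps$.} Suppose $\zeta(e,\gamma(e))\ge\eps$. Work on the compact subset of $D$ given by $s\ge t$, $|y-x|\le\Lambda(s-t)$ and $\zeta(s,y)\ge\eps/2$. By (S2), (S4) and continuity, there is $\kappa>0$ such that on this set:
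\begin{itemize}
\item $4\kappa<m_i$, and $\kappa\le d\le m_i-\kappa$ at the endpoint of $\gamma$;
\item $B_i(d,b_i)>0$ for $0\le d\le2\kappa$;
\item both inequalities in (S4) hold for $m_i-2\kappa\le d\le m_i$.
\end{itemize}
Append edges of a common short duration. At the start of each edge, choose the current value of $\hat a_i$ if $d\ge m_i-\frac32\kappa$, and the current value of $b_i$ otherwise.

If the duration is short enough, uniform continuity shows that $\kappa\le d\le m_i-\kappa$ persists. On an edge starting with $d\le\frac32\kappa$, the deficit increases. On an edge starting with $d\ge m_i-\frac32\kappa$, the difference $d-m_i$ decreases. On any other edge, neither bound can be reached. The surplus also stays positive, because that of $b_i$ is bounded below by a positive constant when $d\ge\kappa$. Since $\dot\zeta\le-\frac12$, finitely many edges suffice. Let $\beta\ge e$ be the final time.

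\emph{Step 2: use up the surplus.} Take $h$ from Lemma~\ref{lem:depart} for a compact neighborhood of $z_0$. Choose $t<\alpha'<\alpha\le\alpha_*$ inside the first edge, with $\alpha-t<\min(\eps,h)$. Cut the edges over $[\alpha,\beta]$ into short pieces.

On each piece, freeze time, position and deficit at their initial values, and regard the surplus as a function of the velocity. This function is negative on $\partial\A$ by (S3). If its value at the velocity $a$ of the piece is at most $\eps/2$, keep the piece. Otherwise $a$ lies on a segment $[a^-,a^+]\subset\A$ at whose endpoints the function equals $\eps/2$. Replace the piece by two edges with velocities $a^-$ and $a^+$, keeping its endpoints.

As the mesh tends to zero, the new curve converges uniformly to the old one. Hence so does its deficit. For a fine mesh it is therefore a route, with surplus in $(0,\eps)$ on the edges over $[\alpha,\beta]$, and it is within $\eps$ of the old curve. Its restriction to $[\alpha,\beta]$ is the trunk.

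\emph{Step 3: vary the starting point.} For $z$ near $z_0$, the ray from $z$ is a route up to time $\alpha'$ by Lemma~\ref{lem:depart}. As $z\to z_0$, the vertices, velocities and deficit of $\gamma_{Q,z}$ converge to those of the route from Step 2. The conditions on $[\alpha',\beta]$ are strict, so they hold on a small compact neighborhood $K_Q$ of $z_0$.
\end{proof}

\subsection{Outer-Layer Values and Verification}

\begin{proof}[Proof of Theorem~\ref{thm:h}]
\emph{Step 1: generations of cells.} Let $D_1\subset D_2\subset\cdots$ be nonempty compact sets with union $D$. We construct finite indexed families $\cQ_k$ of cells and numbers $0<\omega_k\le2^{-k}$, starting with $\cQ_0=\emptyset$ and $\omega_0=1$.

At stage $k$ put $\eps=\omega_{k-1}/2\le2^{-k}$. For $Q\in\cQ_{k-1}$ and $z_0\in K_Q$, apply Lemma~\ref{lem:refine} to $\gamma_{Q,z_0}$, with $\alpha_*$ the initial time of the trunk of $Q$. Finitely many of the resulting neighborhoods cover $K_Q$. Intersect them with $K_Q$, and call these cells the \emph{children} of $Q$. For each active regime, also cover $D_k$ by finitely many $\eps$-fine cells, using Lemmas~\ref{lem:depart} and~\ref{lem:refine}. Call these \emph{roots}. The children and roots together form $\cQ_k$.

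Now translate each trunk $\gamma_Q$, $Q\in\cQ_k$, by a small vector $y_Q$. Two translated trunks meet at a common time only if $y_{Q'}-y_Q$ lies in the image of $\gamma_Q-\gamma_{Q'}$. That image is a finite union of segments. It is Lebesgue-null because $n\ge2$; this is the only place where the dimension is used. We can therefore arrange that no two trunks meet, that all cells remain $\eps$-fine, and that each child's trunk stays within $\eps$ of its parent's trunk on the parent's time interval.

Let $\Delta_k\in(0,1]$ be a lower bound for the distance between distinct trunks of $\cQ_k$ at common times. Choose $0<\delta_k\le2^{-k}$ with $4\Lambda\delta_k\le\Delta_k$ so small that the following set has measure at most $2^{-k}$:
\[
Z_k=\{s:\ s\text{ is within $\delta_k$ of a vertex time or endpoint time of a trunk of }\cQ_k\}.
\]
Finally put
\[
\omega_k=\min\bigl\{\omega_{k-1}/2,\ 2^{-k}\delta_k,\ \Delta_k/8,\ (\#\cQ_k)^{-k}\bigr\}.
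\]

\emph{Step 2: limit curves.} Fix $z=(t,x)\in D$ and an active regime $i$. Take the first root in regime $i$ that contains $z$, then its first child that contains $z$, and so on. This gives cells $Q_k\in\cQ_k$ for all large $k$, chosen in a Borel way. Their trunk intervals $[\alpha_k,\beta_k]$ increase, and $\alpha_k\downarrow t$. Let $e=\lim\beta_k$.

The routes $\gamma_{Q_k,z}$ are uniformly Lipschitz, and successive trunks differ by at most $\omega_k/2$. So the routes converge locally uniformly on $[t,e)$. The limit $\gamma_{z,i}$ extends to an admissible curve on $[t,e]$, and
\begin{equation}\label{eq:tube}
|\gamma_{z,i}-\gamma_{Q_k}|\le\omega_k\quad\text{on }[\alpha_k,\beta_k].
\end{equation}
The deficits converge to the solution $d_{z,i}$ of \eqref{eq:deficit} along $\gamma_{z,i}$ with $d_{z,i}(t)=0$. By fineness and \eqref{eq:tube}, $\zeta(e,\gamma_{z,i}(e))=0$. Thus the curve lies in $D$ before time $e$, and there $0\le d_{z,i}\le m_i$. It follows that $d_{z,i}(e)=0$.

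Call $\{(s,\gamma_{z,i}(s)):t<s<e\}$ the \emph{lane} of $(z,i)$. Distinct pairs $(z,i)$ have disjoint lanes. To see this, fix a time at which both lanes are defined. For large $k$ that time lies in both trunk intervals. The two cells are then different, since their regimes differ or their diameters are too small to contain both starting points. By \eqref{eq:tube}, the two curves are at distance at least $\Delta_k-2\omega_k>0$.

Let $\cN_i$ be the union of the lanes in regime $i$, and let $\cN=\bigcup_i\cN_i$. The map $(z,i,s)\mapsto(s,\gamma_{z,i}(s))$ is Borel and injective. By the Lusin--Souslin theorem \cite[Theorem 15.1]{Kechris}, it sends Borel sets to Borel sets. So each $\cN_i$ is Borel and the inverse map is Borel.

Let $\cN^m\subset\cN$ consist of the lane points for which $Q_m$ is defined and $s\in[\alpha_m,\beta_m]$. These Borel sets increase to $\cN$. For $k\ge m$, each time section of $\cN^m$ is covered by $\#\cQ_k\le\omega_k^{-1/k}$ balls of radius $\omega_k$. Hence the time sections of $\cN$ have Hausdorff dimension zero.

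\emph{Step 3: the profile.} On the lane of $(z,i)$ set $U_i=\Ub_i-\sg_id_{z,i}$. Everywhere else set $U_i=\Ub_i$. Since lanes in different regimes are disjoint,
\begin{equation}\label{eq:U}
U=\Ub^{i,d_{z,i}}\ \text{ on the lane of }(z,i),\qquad U=\Ub\ \text{ off }\cN .
\end{equation}
In an active regime $i$, the controller acts as follows.
\begin{itemize}
\item From a point of $\cN_i$, follow the lane through that point.
\item From a point $z\in D\setminus\cN_i$, follow $\gamma_{z,i}$.
\item Outside $D$, including after the end of a lane, follow the flow of $b_i$.
\end{itemize}
In an absorbing regime, always follow the flow of $b_i$. These paths are Borel, and they have the flow property because the lanes are disjoint. The outer players use (E2).

Condition (a) of Lemma~\ref{lem:verify} holds on lanes by \eqref{eq:label} and \eqref{eq:U}, and outside $D$ by (S1). There is no jump in $U_i$ along a path at either end of a lane, since the deficit vanishes at both ends. In an absorbing regime, $F_i=0$ and $G_i$ does not depend on $u$, so (a), (b) and (c) all follow from (S1).

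\emph{Step 4: no curve profits from the lanes.} We claim that, for every admissible curve $\eta$ and every active $i$,
\begin{equation}\label{eq:key}
\pi_i\bigl(s,\eta(s),U(s,\eta(s)),\dot\eta(s)\bigr)=0\quad\text{for almost every $s$ with }(s,\eta(s))\in\cN_i .
\end{equation}
Let $E_m=\{s:(s,\eta(s))\in\cN_i\cap\cN^m\}$. Almost every $s\in E_m$ is a density point of $E_m$ and a point of differentiability of $\eta$. By the Borel--Cantelli lemma, almost every $s$ lies in only finitely many $Z_k$. Fix $s\in E_m$ with all three properties. Let $(z,i)$ index the lane through $(s,\eta(s))$, and let $Q_k$ be its cells.

For large $k$, the interval $[s,s+\delta_k]$ lies within one edge of $\gamma_{Q_k}$. Call its velocity $a_k$. By density, there is also a time $s_k\in E_m\cap[s+\delta_k/2,s+\delta_k]$. By \eqref{eq:tube}, $\eta(s_k)$ is within $\omega_k$ of $\gamma_{Q'}(s_k)$ for some $Q'\in\cQ_k$. Therefore
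\[
|\gamma_{Q'}(s_k)-\gamma_{Q_k}(s_k)|\le2\omega_k+2\Lambda\delta_k<\Delta_k ,
\]
which forces $Q'=Q_k$. So $\eta$ is within $\omega_k$ of the same edge at both times, and
\[
\Bigl|\frac{\eta(s_k)-\eta(s)}{s_k-s}-a_k\Bigr|\le\frac{4\omega_k}{\delta_k}\le2^{2-k}.
\]
Thus $a_k\to\dot\eta(s)$. At time $s$, the route $\gamma_{Q_k,z}$ has velocity $a_k$ and surplus in $(0,2^{-k})$. Its position tends to $\eta(s)$ and its deficit tends to $d_{z,i}(s)$. Passing to the limit proves \eqref{eq:key}.

Taking $\eta=\gamma_{z,i}$ in \eqref{eq:key} gives condition (b) on lanes. Outside $D$, condition (b) follows from (S1). For condition (c) in a regime $j$, split time according to the position of $\eta$. Off $\cN$, the surplus is $-\ell_j\le0$. On $\cN_j$, it is zero almost everywhere by \eqref{eq:key}. On $\cN_i$ with $i\ne j$, it is nonpositive almost everywhere by \eqref{eq:key} and (S3). Lemma~\ref{lem:verify} completes the proof.
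\end{proof}

\section{Case Study: Nondegenerate Smooth Games}\label{sec:case}

\begin{definition}[Nondegeneracy]\label{def:nd}
A smooth pair $(V,\Ub)$ is \emph{nondegenerate} at a point if, at that point, all $b_i$ are interior to $\A$, the $b_i$ of the active regimes are pairwise distinct, and
\[
S_i:=\partial_{u_i}F_i(V,\Ub)\ne0,\qquad\nabla\Ub_i\ne0\qquad\text{for every active }i.
\]
We then put
\[
\sg_i=\operatorname{sign}S_i,\qquad
\xi_i=\bigl(D_a^2c_i(t,x,b_i)\bigr)^{-1}\nabla\Ub_i,\qquad
\theta_i=S_i\,\nabla\Ub_i\cdot\xi_i .
\]
\end{definition}

The number $\theta_i$ has sign $\sg_i$ and measures the feedback between the layers. At $t=T$, both nondegeneracy and $\theta_i$ depend only on the data.

We use two classical facts about \eqref{eq:inner} with a \emph{prescribed} smooth function $\Ub$ in place of $U$. While all $b_i$ are interior, $(V_i,\nabla V_i)_i$ solves a quasilinear symmetric hyperbolic system with diagonal principal part $\partial_t+b_i\cdot\nabla$. Its speeds are less than $\Lambda$. Local well-posedness and finite propagation speed \cite{Kato,Majda} give the following.
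\begin{enumerate}
\item[(F1)] If all $b_i(T,x_0)$ are interior, there is a unique smooth solution on the closure of every sufficiently small cone at $x_0$.
\item[(F2)] A smooth solution on the closure of a cone, with all $b_i$ interior, persists under small $C^\infty$ changes of $\Ub$ and of the costs, and depends continuously on them in $C^\infty$.
\end{enumerate}

\begin{lemma}[Residual criterion]\label{lem:criterion}
Let $D$ be bounded and connected. Let $(V,\Ub)$ have terminal values $(V^T,U^T)$, satisfy \textup{(S1)}, and be smooth and nondegenerate on $\overline D$. Suppose that
\begin{equation}\label{eq:residual}
0<R_i/\theta_i\le\rho\,\zeta\quad\text{on $D$, for every active }i.
\end{equation}
Then $(V,\Ub)$ is a subsolution in each of the following cases:
\begin{enumerate}
\item[(i)] $\Theta\equiv T$, $\rho<\frac14$, and $T-t_0$ is sufficiently small;
\item[(ii)] $\rho$ is sufficiently small.
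\end{enumerate}
The thresholds depend only on upper bounds for $\zeta$ and for finitely many derivatives of the pair and the data, on the margins in Definition~\ref{def:nd}, and in case \textup{(i)} on $\rho$.
\end{lemma}

\begin{proof}
For constants $0<\lambda\le\frac12$ and $\lambda^2<k\le2\lambda^2$, put
\[
m_i=\tfrac12k|\theta_i|\zeta^2,\qquad\hat a_i=b_i-\lambda S_i\zeta\,\xi_i .
\]
In both cases $\lambda\zeta$ will be uniformly small. Then $\hat a_i\in\A$ and (S2) holds.

If $0\le d\le m_i$ and $\pi_i(\Ub^{i,d},a)\ge0$, then $|a-b_i|=O(\lambda\zeta)$ by \eqref{eq:surplus}. So $a$ is interior. For active $j\ne i$,
\[
\pi_j(\Ub^{i,d},a)=-\ell_j(a)+O(\lambda^2\zeta^2)<0,
\]
because $b_j\ne b_i$. For absorbing $j$, $\pi_j=-\ell_j\le0$. This proves (S3).

For (S4), Taylor expansion gives
\begin{align*}
\pi_i(\Ub^{i,m_i},\hat a_i)&=\tfrac12|S_i\theta_i|\,(k-\lambda^2)\zeta^2+O(\lambda^3\zeta^3),\\
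B_i(m_i,\hat a_i)-\partial_tm_i-\hat a_i\cdot\nabla m_i&\le|\theta_i|\,\zeta\,\bigl[\rho-\lambda+k(1+\Lambda|\nabla\Theta|)\bigr]+O(\lambda^2\zeta^2).
\end{align*}
In case (i), take $\lambda=\frac12$ and $\frac14<k<\frac12-\rho$. Both leading terms have the required sign, and they dominate when $\zeta$ is small. In case (ii), take $\lambda$ small and $k=2\lambda^2$. If $\rho\le\lambda/2$, the bracket is at most $-\lambda/2+3\lambda^2$, and again the leading terms dominate.
\end{proof}

\subsection{Existence and the Sharp Terminal Interval}

Suppose that the data are nondegenerate at $(T,x_0)$. In an absorbing regime the hierarchy is triangular: it consists of a scalar Hamilton-Jacobi equation followed by a linear transport equation. Let $\Ub_j$ be its local smooth solution in each such regime. In the active regimes, let $\Ub_i$ be \emph{any} smooth functions with $\Ub_i(T,\cdot)=U_i^T$. Let $V$ be given by (F1), and put
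\[
\rho_i=-\frac{\partial_tR_i(T,x_0)}{\theta_i(T,x_0)} .
\]

\begin{theorem}[Equilibrium values near the terminal time]\label{thm:terminal}
In this setting:
\begin{enumerate}
\item[(i)] Let $n\ge2$. Suppose that $R_i(T,\cdot)=0$ near $x_0$ and $0<\rho_i<\frac14$ for every active $i$. Then $(V,\Ub)$ is realized on every sufficiently small cone at $x_0$. For all data that are nondegenerate at $(T,x_0)$, an infinite-dimensional family of such pairs is realized on a common cone.
\item[(ii)] Suppose that only one regime $i$ is active and that $(V,\Ub)$ is realized on some cone at $x_0$. Then $R_i(T,\cdot)=0$ near $x_0$ and $0\le\rho_i\le\frac14$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $\zeta=T-t$.

(i) The quotient $R_i/(\theta_i\zeta)$ extends continuously to $t=T$, with value $\rho_i$ at $x_0$. So Lemma~\ref{lem:criterion}(i) and Theorem~\ref{thm:h} apply on small cones.

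It remains to produce such pairs. The function $R_i(T,\cdot)$ equals $\partial_t\Ub_i(T,\cdot)$ plus a function determined by the data. Setting it to zero fixes these first derivatives. By \eqref{eq:inner}, the data also determine $\partial_tV(T,\cdot)$. Hence $\partial_tR_i(T,\cdot)$ equals $\partial_t^2\Ub_i(T,\cdot)$ plus a function determined by the data. The condition on $\rho_i$ thus confines $\partial_t^2\Ub_i(T,x_0)$ to an open interval of length $|\theta_i|/4$. There is no other constraint. Given one such pair, we may add $\zeta^3\psi_i$ to $\Ub_i$ for any functions $\psi_i$ that are small in $C^\infty$. By (F2) and the uniformity in Lemma~\ref{lem:criterion}, one cone serves for all of them.

(ii) In an absorbing regime $j$, Lemma~\ref{lem:verify}(b) forces the velocity $b_j$. So $U_j=\Ub_j$ everywhere. Along an equilibrium path in regime $i$, put $d=\sg_i(\Ub_i-U_i)$. Then $d$ solves \eqref{eq:deficit} with $d(T)=0$, and so $d=O(\zeta)$.

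By Lemma~\ref{lem:verify}(b) and \eqref{eq:surplus}, the velocity $a$ of the path satisfies
\[
\ell_i(a)=F_i(V,\Ub)-F_i(V,\Ub^{i,d})=|S_i|\,d\,(1+O(d)).
\]
On a small cone this gives $d\ge0$. Let $\theta=|\theta_i(T,x_0)|$ and $\eps>0$. Expand $\ell_i$ to second order and apply the Cauchy--Schwarz inequality for the form $D^2_ac_i$. On a sufficiently small cone we obtain
\begin{equation}\label{eq:ode}
|\dot d-\sg_iR_i|\le|(a-b_i)\cdot\nabla\Ub_i|+Cd\le(1+\eps)\sqrt{2\theta d}.
\end{equation}

Suppose $\sg_iR_i<0$ on an open set. Start at a point of that set where $U=\Ub$. Then \eqref{eq:ode} makes $d$ negative, which is impossible. So $\sg_iR_i\ge0$ near $(T,x_0)$. Together with \eqref{eq:ode} and $d(T)=0$, this yields
\begin{equation}\label{eq:upper}
d\le\tfrac12(1+\eps)^2\theta\zeta^2 .
\end{equation}

Now suppose that $R_i(T,x_0)\ne0$, or that $\rho_i>\frac14$. Since $\sg_iR_i(T,\cdot)\ge0$, in either case there is $\rho>\frac14$ with $\sg_iR_i\ge\rho\theta\zeta$ on a small cone. Choose $\eps$ so that $\kappa=\rho-(1+\eps)^2/4>0$. From \eqref{eq:ode} and
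\[
(1+\eps)\sqrt{2\theta d}\le\tfrac14(1+\eps)^2\theta\zeta+2d/\zeta
\]
we get $\frac{d}{dt}(d/\zeta^2)\ge\kappa\theta/\zeta$. So $d/\zeta^2\to\infty$ as $t\to T$, contradicting \eqref{eq:upper}.

Hence $R_i(T,x_0)=0$ and $\rho_i\le\frac14$. The inequality $\sg_iR_i\ge0$ then gives $\rho_i\ge0$. The same argument at nearby terminal points gives $R_i(T,\cdot)=0$ there.
\end{proof}

The hierarchy prescribes $\rho_i=0$. It picks out one endpoint of the interval.

\subsection{Arbitrary Horizons}

\begin{theorem}[Multiplicity and persistence]\label{thm:long}
Let $n\ge2$, and let $(V^0,U^0)$ be a smooth solution of \eqref{eq:inner}--\eqref{eq:outer} on an arena $\Omega$ with any horizon $T-t_0>0$.
\begin{enumerate}
\item[(i)] Suppose it is nondegenerate at one initial point $(t_0,x_0)\in\Omega$. Then an infinite-dimensional family of smooth pairs is realized on $\Omega$. These pairs can be taken arbitrarily close to $(V^0,U^0)$, with pairwise different inner values and pairwise different outer values.
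\item[(ii)] Suppose $\Omega$ is a cone and the solution is smooth and nondegenerate on $\overline\Omega$. Then every game whose costs are sufficiently close in $C^\infty$ to the given ones has an infinite-dimensional family of realized pairs on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose a small cone $\mathcal C$ at $x_0$ over a time interval $[t_0,t_1]$, such that $\overline{\mathcal C}\subset\Omega$ and the solution is nondegenerate on $\overline{\mathcal C}$. Choose $\Theta<t_1$ so that $\{\Theta>t_0\}$ is a small ball about $x_0$ and $\overline D\subset\mathcal C$. Put $\chi(r)=e^{Kr-1/r}$ for $r>0$, and $\chi(r)=0$ for $r\le0$.

For (ii), take $\mathcal C=\Omega$, $t_1=T$, $\Theta\equiv T$ and $\chi(r)=r^2e^{Kr}$.

In both cases $K\chi(r)\le\chi'(r)\le C_Kr$ for $0\le r\le\sup_D\zeta$. Set
\[
\Ub_i=U_i^0-\sg_i\,\eps\,\psi_i\,\chi(\zeta)\quad(i\text{ active}),\qquad\Ub_j=U^0_j\quad(j\text{ absorbing}),
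\]
where each $\psi_i$ is close to $1$ in $C^\infty$. For fixed $K$ and small $\eps>0$, (F2) gives a smooth solution $V$ of the inner equation on $\overline{\mathcal C}$ with $V=V^0$ at time $t_1$. Its absorbing components are those of $V^0$.

Let $W_i=(V_i-V_i^0,\nabla V_i-\nabla V_i^0)$. Subtracting the inner equations and their spatial derivatives gives
\[
|(\partial_t+b_i\cdot\nabla)W_i|\le C\bigl(|W|+\eps\chi(\zeta)+\eps\chi'(\zeta)\bigr).
\]
Here $C$ is independent of $K$, provided $\eps$ is small in terms of $K$. Gr\"onwall's inequality first shows that $W=0$ where $\zeta\le0$. In case (i), $V$ therefore extends smoothly to $\Omega$ by $V^0$.

Along the flow of $b_i$ we have $\dot\zeta\le-\frac12$. So $w(r)=\sup_{\zeta\le r}|W|$ satisfies
\[
w(r)\le C\eps\chi(r)+C\int_0^rw .
\]
Hence $|W|\le C\eps\chi(\zeta)$, again with $C$ independent of $K$. Subtracting the outer equation for $(V^0,U^0)$ now yields
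\[
\sg_iR_i=\eps\psi_i\,(1-b_i\cdot\nabla\Theta)\,\chi'(\zeta)+O(\eps\chi(\zeta)).
\]
For large $K$, this lies between $\frac14\eps\chi'(\zeta)$ and $2\eps\chi'(\zeta)$. Fix such a $K$ and take $\eps$ small. Then Lemma~\ref{lem:criterion}(ii) and Theorem~\ref{thm:h} show that $(V,\Ub)$ is realized.

Vary $\psi_i$ on $D$ for one active $i$, keeping the others fixed. This changes $\Ub_i$. It also changes $V$, by \eqref{eq:inner} and the strict monotonicity of $F_i$ in $u_i$. This proves (i).

For (ii), fix one pair constructed above. It satisfies $\sg_iR_i\ge\eps\zeta/2$, and we may assume that \eqref{eq:residual} holds with half the permitted $\rho$. Now perturb the costs. In the absorbing regimes, solve the perturbed hierarchy. In each active regime, add to $\Ub_i$ the change in $U_i^T$ and a term $\zeta k_i(x)$, with $k_i$ chosen so that the new residual $\widetilde R_i$ vanishes at $t=T$. These corrections are small in $C^\infty$, so (F2) supplies the new inner solution.

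The difference $\widetilde R_i-R_i$ is small in $C^1$ and vanishes at $t=T$. It is therefore bounded by an arbitrarily small multiple of $\zeta$, and \eqref{eq:residual} persists. It also persists under further small changes of the $\psi_i$. Lemma~\ref{lem:criterion}(ii) and Theorem~\ref{thm:h} finish the proof.
\end{proof}

Part (ii) does not require the perturbed hierarchy to have a solution.

\subsection{Rigidity in Dimension One}

\begin{theorem}[Rigidity]\label{thm:rigid}
If $n=1$, every realized smooth pair $(V,\Ub)$ solves \eqref{eq:inner}--\eqref{eq:outer}. No nondegeneracy is needed.
\end{theorem}

\begin{proof}
Work in a cone whose closure lies in $\Omega$. Let $U$ be the outer value of the equilibrium.

\emph{Step 1: bounded variation.} Two paths of $X_i$ that meet coincide afterwards, so the paths preserve order. Let $M_k(t)$ be the supremum of
\[
\sum_{l=1}^k|U_i(s,x_l)-U_i(s,x_{l-1})|
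\]
over all regimes, all $s\ge t$, and all $x_0\le\dots\le x_k$ in the section of the cone at time $s$. It is finite. Lemma~\ref{lem:verify}(a), applied to the ordered paths from these points, gives $M_k(t)\le C+C\int_t^TM_k$, with $C$ independent of $k$. So the functions $U(t,\cdot)$ have uniformly bounded variation.

Put $P=U-\Ub$. For almost every $s$, $P(s,\cdot)$ vanishes almost everywhere. Call such times \emph{good}. At a good time, the variation bound implies
\begin{equation}\label{eq:spikes}
\sum_y|P(s,y)|\le C .
\end{equation}

\emph{Step 2: the inner equation.} Let $E_i$ be the left side of \eqref{eq:inner} for $(V,\Ub)$. Lemma~\ref{lem:verify}(c) on straight lines, with Fubini's theorem and continuity, gives $E_i\ge0$. Along a path of $X_i$, put $w=\dot X_i-b_i$. Lemma~\ref{lem:verify}(b) gives
\[
E_i+C^{-1}|w|^2\le C|P| .
\]
Fix a good time $t<T$ and a compact interval $J$ in its section. For $t\le s\le t+h$, the set of $x\in J$ that $X_i(s;t,\cdot)$ sends to any one point has length at most $2\Lambda h$. By \eqref{eq:spikes},
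\begin{equation}\label{eq:small}
\int_J\int_t^{t+h}|P(s,X_i(s;t,x))|\,ds\,dx\le Ch^2 .
\end{equation}
Dividing by $h$ and letting $h\to0$ shows that $E_i(t,\cdot)=0$ on $J$. We also get $\int_J\int_t^{t+h}|w|\le Ch^{3/2}$.

\emph{Step 3: the outer equation.} Along a path, $\dot P_i=-R_i+O(|w|+|P|)$. Since $P(t,\cdot)=0$ almost everywhere, Step 2 gives
\begin{equation}\label{eq:L1}
P_i(t+h,X_i(t+h;t,x))=-hR_i(t,x)+o(h)\quad\text{in }L^1(J).
\end{equation}
Let $J_h$ be the set of $x\in J$ with $\int_t^{t+h}|w|\le h^{5/4}$. Then $|J\setminus J_h|\le Ch^{1/4}$. On $J_h$,
\[
X_i(t+h;t,x)=x+hb_i(t,x)+O(h^{5/4}).
\]
Since $b_i$ is Lipschitz, the points of $J_h$ with a common image form a set of diameter at most $Ch^{5/4}$. If $t+h$ is good, \eqref{eq:spikes} therefore bounds the $L^1(J_h)$ norm of the left side of \eqref{eq:L1} by $Ch^{5/4}$. Divide by $h$ and let $h\to0$. We obtain $R_i(t,\cdot)=0$ on $J$. Good times are dense, so continuity completes the proof.
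\end{proof}

\subsection{Relation to Folk Theorems and Convex Integration}

Multiplicity in dynamic games has several known sources. Trigger strategies remember deviations \cite{THL}. On an infinite horizon, the lack of a terminal condition allows continua of Markov equilibria \cite{TM,BP}. Krusell and Smith \cite{KS} obtain such a continuum from discontinuous rules supported by indifference, an idea that is also present here. Cardaliaguet and Plaskacz \cite{CP} study multiplicity and selection in a finite-horizon game on the line with bang-bang responses. Our game has a finite horizon, strictly convex control costs and smooth outer responses. Its equilibria have smooth inner values, and their multiplicity comes from the failure of one of the equations on an open set.

A Hamilton-Jacobi equation coupled to transport along its own optimal feedback also arises in time-inconsistent control. There, Ekeland and Lazrak \cite{EL} obtain local solutions for analytic data, and \cite{Deg} shows that continuous equilibria may fail to exist with degenerate controlled noise. Those works use different equilibrium concepts, and our results are not claims about them.

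The method is a form of convex integration \cite{Nash,Gromov}. The passage from subsolutions to exact solutions follows the viewpoint of De Lellis and Sz\'ekelyhidi \cite{DLS}. Controlling derivatives through very fast uniform convergence is borrowed from M\"uller and \v Sver\'ak \cite{MS}. The disjoint lanes, whose starting points fill an open set, resemble Larman's disjoint segments with an endpoint set of positive measure \cite{Larman}. The new ingredients are the relaxation of the outer equation through a deficit, and the use of \eqref{eq:key} to obtain optimality against all deviations.

\section{Application: A Two-Regime Attack Game}\label{sec:app}

Let $n=N=2$, and let $\A$ be the disk of radius $2$. Take
\[
c_1=\tfrac12|a-(0,1)|^2,\qquad c_2=\tfrac12|a+(0,1)|^2,\qquad\varphi_i=0,\qquad V_i^T=U_i^T=x_1+i .
\]
The stabilizer has one action. The attacker may wait or attack, and the switching rate is one plus the probability of attack. Then
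\[
\mu^*_{ij}(u)=1+\bigl(1+e^{-(u_j-u_i)/\tau_A}\bigr)^{-1}\qquad(j\ne i).
\]

On every horizon, the hierarchy has a smooth solution of the form $V_i=x_1+v_i(t)$, $U_i=x_1+u_i(t)$. The optimal velocities are $b_1=(-1,1)$ and $b_2=(-1,-1)$, and the equations reduce to
\[
\dot u_i=1-\val_i(u),\qquad\dot v_i=\tfrac12-\mu^*_{ij}(u)(v_j-v_i),\qquad u_i(T)=v_i(T)=i .
\]
The difference $v_2-v_1$ solves a homogeneous linear equation with terminal value $1$, so it never vanishes. Since $\mu^*_{ij}$ has a nonzero derivative in $u_i$, both $S_i$ are nonzero. The velocities are distinct and interior, and $\nabla U_i=(1,0)$. So the solution is nondegenerate everywhere.

This game has analytic data, unique pointwise responses and switching rates between $1$ and $2$. By Theorem~\ref{thm:long}(i), it nevertheless has an infinite-dimensional family of equilibrium values on $[0,T]\times\R^2$ for every $T>0$. By Theorem~\ref{thm:long}(ii), on each fixed cone this remains true after any sufficiently small smooth change of the costs.

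\section{Conclusion}\label{sec:end}

For noise-free games-in-games with one fully actuated controller, the HJI hierarchy describes all smooth equilibrium values in dimension one. In higher dimensions it is sufficient but not necessary, and every subsolution is realized by an exact Markov-perfect equilibrium. Under nondegeneracy, this gives local existence for smooth data and multiplicity near smooth solutions on any horizon. The continuity hypothesis behind the uniqueness statement of \cite{PZ} therefore selects among equilibria.

The construction requires the controller to stay exactly on a thin set. It does not cover Brownian noise or an inner adversary who can push the state off that set. Those cases remain open, as do global existence for arbitrary data and the sharp terminal interval when several regimes are active.

\end{document}
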